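# Stability Limits of Autonomous Spectrum Balancing (ASB-II) with the Best Reference Line

Claude

*Autonomous unpublished manuscript*

***Abstract*— Autonomous spectrum balancing steers waterfilling modems toward efficient spectra by means of a fixed reference line. We determine how far its waterfilling version, ASB-II, can be pushed when the reference line is chosen with full knowledge of the channel. The criterion is the weighted sum rate at a locally stable fixed point, in the limit of many tones, with arbitrary crosstalk and no spectral masks. With parallel or sequential updates, ASB-II attains the optimum on every $N$-user channel if and only if $N\le3$. For larger $N$, damping the parallel update with a step size $\eta\le4\sin^2(\pi/2N)$ restores optimality. This threshold is exact whenever $N$ is not a power of two, and asymptotically exact otherwise. For a fixed step size and arbitrarily many users, the worst-case fraction of the rate that is lost lies between $\eta/4$ and $\eta/2$. Without damping, no choice of reference line guarantees parallel ASB-II more than a fraction $\ln2$ of the optimum.**

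## I. Overview

Modems that share a frequency selective channel and treat crosstalk as noise face a nonconvex power allocation problem. Iterative waterfilling (IW) [3] needs no coordination but can be very inefficient, while optimal spectrum balancing (OSB) [4] is centralized. Huang, Cendrillon, Chiang and Moonen [1], [2] proposed autonomous spectrum balancing (ASB) as a middle course, in which each modem pays for the harm it would do to a fixed *reference line*. They proved that the version ASB-II converges when all normalized crosstalk gains are below $1/(N-1)$, and they observed nearly optimal rates in simulations. This leaves open whether a good enough reference line always gives both stability and optimality.

Earlier work treats these two properties mostly separately. Convergence conditions for IW and its damped forms restrict the channel [5]–[7], and IW can diverge without them [8]. It is also known that suitable per-tone prices turn a stationary point of the weighted sum rate into a waterfilling equilibrium [9], [10, Prop. 2]. The closest convergence result for general channels is that of Scutari et al. [10, Thm. 3]. It recomputes the prices in every round by message passing, and it uses a channel-dependent or vanishing step size. Multiple reference lines were proposed in [11], and the stability of efficient equilibria was studied for a different class of games in [12].

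This paper keeps the prices static, allows arbitrary crosstalk, and finds the step sizes at which optimality and stability are always compatible. The starting point is a characterization of the crosstalk matrices that can occur among users who share a tone at an optimum. Pick's inequality [13] confines the numerical range of these matrices, and channels built from tournaments show that the resulting bound is exact. Our negative results apply to *every* reference line and bound the rate of *every* stable fixed point. Our positive results are existence statements, since the reference line depends on the channel and we do not compute it efficiently. Table I gives a summary.

**TABLE I. Worst-case fraction of the optimum at a locally stable point of ASB-II (best reference line, many tones)**

| Updates | Users | Fraction | Theorem |
|---|---|---|---|
| Undamped, parallel or sequential | $N\le3$ | $1$ | 2 |
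| Undamped, parallel or sequential | $N\ge4$ | $<1$ | 2 |
| Parallel, $\eta\le4\sin^2(\pi/2N)$ | $N\ge4$ | $1$ | 3 |
| Parallel, $\eta>4\sin^2(\pi/2N)$ | $N\ge4$, not a power of two | $<1$ | 3 |
| Parallel, any $\eta\in(0,1]$ | unbounded | in $[1-\eta/2,\,1-\eta/4]$ | 5 |

## II. System Model

We use the model of [1], with $N$ users and $K$ tones. On tone $k$, the normalized crosstalk matrix $A_k=(\alpha_k^{n,m})$ is nonnegative with zero diagonal, and user $n$ has normalized noise $\sigma_k^n>0$. An allocation $s=(s_k^n)\ge0$ of power spectral densities (PSDs) is *feasible* if $\sum_ks_k^n\le P^n$ for all $n$, where $P^n>0$. Write $s_k=(s_k^n)_n$, and define the interference plus noise, the SINR and the water level by

$$q_k^n=\sigma_k^n+\sum_m\alpha_k^{n,m}s_k^m,\qquad \gamma_k^n=\frac{s_k^n}{q_k^n},\qquad L_k^n=s_k^n+q_k^n .$$

User $n$ is *active* on tone $k$ if $s_k^n>0$. For weights $w^n>0$, the weighted sum rate is

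$$U(s)=\sum_{k,n}w^n\ln(1+\gamma_k^n).$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^T$.

## III. Problem Formulation

### A. ASB-II with damping

In ASB-II the reference line acts only through prices $c_k^n\ge0$. In the notation of [1], $c_k^n=\bar\alpha_k^n/\tilde\sigma_k$. We allow every nonnegative array of prices, which includes IW ($c=0$) and sums over several reference lines. The response of user $n$ is

$$T_k^n(s)=\left[\frac{w^n}{\lambda^n+c_k^n}-q_k^n\right]^+, \tag{1}$$

where $\lambda^n$ is the least nonnegative number for which $\sum_kT_k^n(s)\le P^n$, and $w^n/0=\infty$. Using other positive weights in (1) would only rescale $c$ and $\lambda$.

A *parallel* round with step size $\eta\in(0,1]$ is

$$s\leftarrow(1-\eta)s+\eta T(s). \tag{2}$$

In a *sequential* round, the users replace their PSDs by (1) one at a time, in a fixed order. The schedules analyzed in [1] are the sequential one and (2) with $\eta=1$.

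A fixed point is *regular* if strict complementarity holds: no expression inside the brackets in (1) is zero, and $\lambda^n>0$ for every user who spends its whole budget. The round map is smooth near such a point. A fixed point is *stable* if it is regular and the Jacobian of the round map has spectral radius below one. A stable point attracts all nearby allocations geometrically.

### B. Efficiency

As usual, we remove the duality gap by refining the tones [14]. The *$M$-fold channel* has $M$ copies of each tone and budgets $MP^n$. Different copies may have different prices. Let $U_M^*$ be the maximum of $U$ on this channel. Let $U_M^{\rm st}$ be the supremum of $U$ over all reference lines and all their stable fixed points. The *efficiency* of a channel with given weights is

$$\liminf_{M\to\infty}\ U_M^{\rm st}/U_M^* .$$

We write $\theta_N(\eta)$ for its infimum over all $N$-user channels and weights under (2). We define $\theta_N^{\rm seq}$ in the same way for sequential rounds, allowing the update order to be chosen along with the reference line.

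Some of our results need no limit. Define the per-tone Lagrangian

$$F_k(s_k)=\sum_n\big(w^n\ln(1+\gamma_k^n)-\mu^ns_k^n\big).$$

A feasible $s$ is an *OSB point* if there is $\mu\ge0$ such that each $s_k$ maximizes $F_k$ over $\mathbb R_+^N$ and $\mu^n(P^n-\sum_ks_k^n)=0$ for all $n$. By weak duality, an OSB point maximizes $U$.

## IV. Crosstalk at an Optimum

Given an allocation, define the following matrices, indexed by the users active on tone $k$:

$$B_k^{n,m}=\frac{\sqrt{w^n}}{L_k^n}\,\alpha_k^{n,m}\,\frac{L_k^m}{\sqrt{w^m}},\qquad S_k=I+B_k+B_k^T,\qquad G_k=(1-\eta)I-\eta B_k .$$

Thus $B_k$ is diagonally similar to the active part of $A_k$. Call $s_k$ *support-optimal* if, for some $\mu$, it maximizes $F_k$ among the vectors with the same active users.

**Lemma 1.** *(a) If $s_k$ is support-optimal, then for every real vector $\xi$,*

$$\sum_n(1+\gamma_k^n)^2(B_k\xi)_n^2\le\|\xi+B_k\xi\|^2 . \tag{3}$$

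*Moreover, $S_k$ is positive definite and its off-diagonal entries lie in $[0,1)$.*

*(b) Conversely, let $A\ge0$ have zero diagonal, and suppose $S=I+A+A^T$ is positive definite. Consider a tone with crosstalk $A$, unit noise, unit weights and $\mu=\mathbf 1-\epsilon S\mathbf 1$. For all small $\epsilon>0$, every user is active at every maximizer of its Lagrangian.*

The proof is in Appendix A. For a pair of active users, part (a) gives $\alpha_k^{n,m}\alpha_k^{m,n}<1/4$. Pairwise conditions of this kind are known from work on the optimality of frequency division by Hayashi and Luo [15], who also use second-order conditions, and by Zhao and Pottie [16]. Here we need the full matrix inequality and its converse.

## V. Stability Analysis

### A. Undamped updates

**Theorem 2.** *If $N\le3$, then $\theta_N(1)=\theta_N^{\rm seq}=1$. Moreover, every OSB point is then, for some reference line, stable under undamped parallel rounds and under sequential rounds in any order. If $N\ge4$, then $\theta_N(1)<1$ and $\theta_N^{\rm seq}<1$.*

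Thus the known three-user channels on which IW diverges [8] are no obstacle to a well-chosen reference line, whereas some four-user channels defeat every reference line.

### B. The step size threshold for $N$ users

Put

$$\tau_N=\cot\frac{\pi}{2N},\qquad \eta_N=\frac4{1+\tau_N^2}=4\sin^2\frac{\pi}{2N}.$$

For example, $\eta_3=1$, $\eta_5\approx0.382$ and $\eta_{10}\approx0.098$. The following is our main result.

**Theorem 3.** *Let $N\ge4$ and consider parallel rounds with step size $\eta\in(0,1]$.*

*(a) If $\eta\le\eta_N$, then $\theta_N(\eta)=1$, and every OSB point is a stable fixed point for some reference line.*

*(b) If $\eta>\eta_N$ and $N$ is not a power of two, then $\theta_N(\eta)<1$. If $N$ is a power of two, the same holds for $\eta>\eta_{N-1}$.*

The threshold is therefore $(1+o(1))\pi^2/N^2$ along all integers $N$. This also limits the speed of the algorithm. Since $T^n$ does not depend on the PSD of user $n$, the Jacobian of (2) has constant diagonal $1-\eta$, so its spectral radius is at least $1-\eta$. A step size that is lossless on all $N$-user channels thus has a local convergence factor no better than $1-O(N^{-2})$ per round.

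With a slightly smaller step, convergence is global when the multipliers are held fixed, as they are in [1, Thm. 1]. In this mode the budgets are guaranteed only at the limit point.

**Theorem 4.** *Let $N\ge4$ and $\eta\le4/(1+N+\tau_N^2)=(1-O(1/N))\eta_N$. Take any fixed point and reference line constructed for Theorem 3(a), and freeze each $\lambda^n$ at its fixed-point value. Then (2) converges geometrically to that point from every initial allocation.*

### C. Step sizes independent of $N$

If a small loss is acceptable, the step size need not shrink with $N$. Let

$$r=\frac2\eta-1,\qquad h(x)=x\ln\Big(1+\frac1x\Big),\qquad h(0)=0 .$$

The function $h$ increases from $0$ to $1$.

**Theorem 5.** *Consider parallel rounds with step size $\eta\in(0,1]$.*

*(a) For every $N$, $\theta_N(\eta)\ge1-\eta/2$.*

*(b) Fix $C>r$. There is a flat channel with all crosstalk gains equal to $C/(N-1)$ whose efficiency is at most $h(r)/h(C)+o(1)$ as $N\to\infty$.*

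*Consequently,*

$$1-\frac\eta2\ \le\ \inf_N\theta_N(\eta)\ \le\ h(r)\ \le\ 1-\frac\eta4 .$$

For the parallel algorithm of [1] we have $r=1$. Relaxing the crosstalk bound $1/(N-1)$ of [1, Thm. 4] by any factor $C>1$ therefore admits channels on which stability costs a constant fraction of the rate, whatever the reference line. As $C$ grows, this guaranteed loss approaches $1-\ln2\approx30.7\%$.

The positive parts of Theorems 2–5 are proved in Appendix D and the negative parts in Appendix E.

## VI. Worst-Case Channels

This section constructs the crosstalk matrices behind Theorems 2 and 3. In both, the users form a tournament: in each pair, one user disturbs the other with gain $t<1$, and the reverse gain is zero. Then

$$I+A+A^T=(1-t)I+tJ$$

is positive definite, so Lemma 1(b) applies.

### A. Four users

Set $\alpha^{1,2}=\alpha^{2,3}=\alpha^{3,4}=\alpha^{4,1}=\alpha^{3,1}=\alpha^{4,2}=t$, and let all other gains be zero.

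At $t=1$ the characteristic polynomial of $A$ is $z^4-2z-1$, which has a root above one.

Now apply $\xi_n\leftarrow-(A\xi)_n$ for $n=1,2,3,4$ in turn. At $t=1$ this gives the map

$$\xi\mapsto(-\xi_2,\ -\xi_3,\ \xi_2-\xi_4,\ \xi_2+\xi_3),$$

with characteristic polynomial $z(z^3+2z-1)$. The cubic has a single real root, which lies in $(0,1)$, and the product of its roots is one. Its two complex roots therefore lie outside the unit disk.

By continuity, for some $t<1$ both $-A$ and the sequential map have spectral radius above one.

### B. $N$ users, with $N$ not a power of two

Index the users by $0,\dots,N-1$ and let $Z^0_{jl}=\operatorname{sgn}(l-j)$. If $\omega^N=-1$, then

$$\sum_lZ^0_{jl}\,\omega^l=\omega^j\sum_{d=1}^{N-1}\omega^d=\frac{1+\omega}{1-\omega}\,\omega^j. \tag{4}$$

For $\omega=e^{i\pi/N}$ this eigenvalue is $i\tau_N$. We change signs so that its eigenvector becomes orthogonal to $\mathbf 1$. Tournaments that are extremal for Pick's inequality were studied by Gregory, Kirkland and Shader [17], and we claim no novelty for this matrix construction.

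Write $N=pm$ with $p\ge3$ odd, and put

$$e_j=(-1)^{\lfloor j/m\rfloor},\qquad v_j=e_j\omega^j,\qquad Z_{jl}=e_je_lZ^0_{jl}.$$

Then $Zv=i\tau_Nv$. Since $-\omega^m$ is a $p$th root of unity other than $1$,

$$\sum_jv_j=\sum_{a=0}^{m-1}\omega^a\sum_{b=0}^{p-1}(-\omega^m)^b=0 .$$

The tournament matrix $A=\frac t2(J-I+Z)$ therefore satisfies $Av=\frac t2(-1+i\tau_N)v$. As $t\to1$, the squared modulus of the corresponding eigenvalue of $(1-\eta)I-\eta A$ tends to

$$\Big(1-\frac\eta2\Big)^2+\frac{\eta^2\tau_N^2}4=1-\eta+\frac{\eta^2}{\eta_N}.$$

If $\eta>\eta_N$, this limit exceeds one, so $(1-\eta)I-\eta A$ has spectral radius above one for some $t<1$.

## VII. Conclusions

A static reference line can always make the optimum locally stable for up to three users. Beyond that, parallel ASB-II needs damping. The step size that always preserves the optimum is about $\pi^2/N^2$, while a step size $\eta$ independent of $N$ has a worst-case loss of order $\eta$.

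These obstructions arise on lightly loaded tones. By (8) below, an OSB point whose active SINRs all exceed one can be made stable under undamped parallel rounds for any $N$. We have not determined the exact threshold when $N$ is a power of two, nor whether convergence is global when the multipliers adapt in every round. The nonconcave version ASB-I is not covered.

## Appendix

### A. Proof of Lemma 1

(a) Drop the index $k$. Let $\delta$ be a direction supported on the active users, and put $a=A\delta$. Since $\ln(1+\gamma^n)=\ln L^n-\ln q^n$, the second-order condition at $s$ is

$$\sum_{n\text{ active}}w^n\left(\frac{a_n^2}{(q^n)^2}-\frac{(\delta_n+a_n)^2}{(L^n)^2}\right)\le0 .$$

Substitute $\xi_n=\sqrt{w^n}\,\delta_n/L^n$. Then $(B\xi)_n=\sqrt{w^n}\,a_n/L^n$ and $L^n/q^n=1+\gamma^n$, which gives (3).

Next, $\xi^TS\xi=\|\xi+B\xi\|^2-\|B\xi\|^2$. If $B\xi\ne0$, this is positive by (3). If $B\xi=0$, it equals $\|\xi\|^2$. Hence $S$ is positive definite. It is nonnegative with unit diagonal, so its off-diagonal entries lie in $[0,1)$.

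(b) The entries of $S$ lie in $[0,1]$, so $\mu^n\ge1-N\epsilon>0$ for small $\epsilon$. Hence $F(s)\to-\infty$ as $\|s\|\to\infty$, and maximizers exist.

Let $s$ be a maximizer with largest coordinate $x$. Ignoring the crosstalk and using $u-\ln(1+u)\ge u^2/(2(1+u))$, we get

$$0=F(0)\le F(s)\le N^2\epsilon x-\frac{x^2}{2(1+x)}.$$

Thus $x\le4N^2\epsilon$ for small $\epsilon$. By Taylor expansion, uniformly for bounded $u\ge0$,

$$\epsilon^{-2}F(\epsilon u)=\mathbf 1^TSu-\tfrac12u^TSu+O(\epsilon).$$

The limiting quadratic has the unique maximizer $u=\mathbf 1$. Hence all maximizers satisfy $s/\epsilon\to\mathbf 1$ as $\epsilon\to0$. ∎

### B. Linearization of ASB-II

**Lemma 6.** *For every feasible $s$ there is a reference line for which $s$ is a regular fixed point with the following properties.*

*(a) It is stable under (2) if $|v^*G_kv|<1$ for all $k$ and all complex unit vectors $v$.*

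*(b) It is stable under sequential rounds in any order if $x^TB_kx<1$ for all $k$ and all unit vectors $x\ge0$.*

*(c) If $\|G_k\|<1$ for all $k$, then (2) with frozen multipliers converges geometrically to $s$ from every initial allocation.*

*Proof.* If user $n$ has spare power, set $\lambda^n=0$. Otherwise choose $\lambda^n>0$ smaller than $w^n/L_k^n$ on all of its active tones. Put $c_k^n=w^n/L_k^n-\lambda^n$ on active pairs $(k,n)$, and $c_k^n=2w^n/\sigma_k^n$ on inactive pairs. Then $s$ is a regular fixed point.

On inactive pairs $T$ vanishes identically. The Jacobians are therefore block triangular, and these pairs contribute only the eigenvalue $1-\eta$ (parallel) or $0$ (sequential).

On active pairs,

$$dT_k^n=-dq_k^n-\frac{(L_k^n)^2}{w^n}\,d\lambda^n .$$

For a user with spare power, $d\lambda^n=0$. For any other user, $d\lambda^n$ is determined by $\sum_kdT_k^n=0$.

Multiply coordinate $(k,n)$ by $\sqrt{w^n}/L_k^n$. In these coordinates the constraint $\sum_kdT_k^n=0$ has normal vector $(L_k^n)_k$, and the term in $d\lambda^n$ is parallel to this vector. The derivative of $T$ on active pairs is thus $-\Pi B$. Here $B=\bigoplus_kB_k$, and $\Pi$ is an orthogonal projection that acts on each user's coordinates separately. Put $G=\bigoplus_kG_k$.

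(a) Let $z\ne1-\eta$ be an eigenvalue of $(1-\eta)I-\eta\Pi B$, with unit eigenvector $v$. Then $\Pi v=v$, so $z=v^*Gv=\sum_kv_k^*G_kv_k$. Hence $|z|<1$.

(b) Write $B=B^-+B^+$, where $B^-$ contains the crosstalk from earlier users in the order and $B^+$ that from later users. An eigenvalue $z\ne0$ with unit eigenvector $v$ satisfies $zv=-\Pi(zB^-+B^+)v$. Hence $\Pi v=v$ and

$$z(1+v^*B^-v)=-v^*B^+v .$$

Since $|v^*B^-v|+|v^*B^+v|\le|v|^TB|v|<1$, we get $|z|<1$.

(c) We use a discrete-time form of the Lur'e-type Lyapunov functions known from neural networks [18]. For the current iterate $\hat s$, let $a$ and $y$ be the scaled restrictions of $q(\hat s)-q(s)$ and $T(\hat s)-s$ to the active pairs. With frozen multipliers, $y$ is the Euclidean projection of $-a$ onto the convex set

$$Y=\{x:\ x_k^n\ge-\sqrt{w^n}\,s_k^n/L_k^n\},$$

which contains $0$. Put $b=a+y$. The projection inequality gives $-b^Tx\le-b^Ty$ for all $x\in Y$, and in particular $-b^Ty\ge0$. Define

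$$V(a)=\max_{x\in Y}\big(-a^Tx-\tfrac12\|x\|^2\big)=-b^Ty+\tfrac12\|y\|^2 .$$

Since $q$ is affine and $T(\hat s)-s$ vanishes on inactive pairs, the next value of $a$ is

$$a'=(1-\eta)a+\eta By=(1-\eta)b-Gy .$$

Therefore

$$V(a')\le(1-\eta)(-b^Ty)+\tfrac12\|Gy\|^2\le\max\{1-\eta,\|G\|^2\}\,V(a).$$

So $y\to0$ geometrically, that is, $T(\hat s)\to s$. By (2), $\hat s\to s$ geometrically as well. ∎

The next lemma shows that adapting the multipliers cannot suppress an instability that occurs on two tones.

**Lemma 7.** *Consider a regular fixed point for any reference line. Suppose two tones have the same crosstalk matrix and the same active users, and let $A$ be the restriction of that matrix to those users. Then every eigenvalue of $(1-\eta)I-\eta A$ is an eigenvalue of the parallel Jacobian. Likewise, every eigenvalue of the map that applies $\xi_n\leftarrow-(A\xi)_n$ in the update order is an eigenvalue of the sequential Jacobian.*

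*Proof.* Add a small vector $\xi$ to the active PSDs on the first tone, and subtract it on the second. At the old multipliers, the response of an active user $n$ changes by $-(A\xi)_n$ on the first tone and by $(A\xi)_n$ on the second. Inactive users remain inactive by regularity, and the other tones are unaffected.

Every user's total response is thus unchanged. This total is strictly decreasing in $\lambda^n$ wherever it is positive, so no multiplier changes. Perturbations of the form $(\xi,-\xi)$ are therefore preserved by both round maps, and they evolve by the stated linear maps. ∎

### C. Nearly optimal allocations on many tones

For $g=0$, the next lemma is the usual frequency-sharing argument [14]. For $g>0$, it also removes low SINRs at a controlled cost.

**Lemma 8.** *Fix a channel, weights, $g\ge0$ and $\epsilon>0$. Each $M$-fold channel has a feasible allocation $s$ in which every tone is support-optimal, every active SINR is at least $g$, and*

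$$U(s)\ge\frac{U_M^*}{1+g}-\epsilon M\sum_nP^n-O(1),$$

*where the last term is bounded independently of $M$.*

*Proof.* Define $\psi$ by $\psi(0)=0$ and $\psi'(\gamma)=1/(1+\max\{\gamma,g\})$. It is linear on $[0,g]$ and has three further properties.

1. $\ln(1+\gamma)/(1+g)\le\psi(\gamma)\le\ln(1+\gamma)$, by comparing derivatives.
2. $\psi(\gamma)\ge\ln(1+\gamma)-\kappa$, where $\kappa=\ln(1+g)-g/(1+g)$, with equality for $\gamma\ge g$.
3. For $x>0$, the function $q\mapsto\psi(x/q)$ is strictly convex. Indeed, its derivative is $-\gamma^2\psi'(\gamma)/x$ at $\gamma=x/q$, and $\gamma^2\psi'(\gamma)$ is strictly increasing.

For $\mu>0$, put

$$\Phi_k(s_k)=\sum_n\big(w^n\psi(\gamma_k^n)-\mu^ns_k^n\big),\qquad D(\mu)=\mu^TP+\sum_k\max_{s_k\ge0}\Phi_k(s_k).$$

By property 1, the maximizers lie in a compact set, locally uniformly in $\mu$. The function $D$ is convex and at least $\mu^TP$, so it has a minimizer over $\{\mu\ge\epsilon\mathbf 1\}$. Fix this $\mu$.

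Danskin's theorem [19] gives $\partial D(\mu)=P-\sum_k\operatorname{conv}(\arg\max\Phi_k)$. By optimality, some $d\in\partial D(\mu)$ satisfies $d\ge0$ and $d^n(\mu^n-\epsilon)=0$ for all $n$. Each tone thus has a finitely supported probability distribution on the maximizers of $\Phi_k$, such that the total mean power is $P-d$. In particular, $0\le d\le P$.

By property 1, the mean of $U$ under these distributions is at least

$$D(\mu)-\mu^Td\ \ge\ D(\mu)-\epsilon\sum_nP^n .$$

Property 1 and weak duality also give $U_M^*\le(1+g)MD(\mu)$.

Suppose one of the maximizers used has $0<\gamma_k^n<g$. As a function of $s_k^n\in[0,gq_k^n]$, every summand of $\Phi_k$ is convex, and the sum has an interior maximum. So the sum is constant and every summand is affine. By property 3, user $n$ disturbs no active user. We may therefore replace this maximizer by a mixture of the two endpoints with the same mean. Both endpoints are maximizers, and no other SINR changes. After finitely many such steps, all active SINRs are at least $g$.

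Let $s_k$ be one of the resulting maximizers, and let $W$ be the total weight of its active users. For any $s_k'$ with the same active users, property 2 gives

$$F_k(s_k')-\kappa W\le\Phi_k(s_k')\le\Phi_k(s_k)=F_k(s_k)-\kappa W .$$

Hence $s_k$ is support-optimal.

Finally, use each vector of probability $p$ on $\lfloor Mp\rfloor$ copies of its tone, and leave the remaining copies silent. The result is feasible, and the rounding loses $O(1)$ in $U$. ∎

Since $U_M^*\ge MU_1^*>0$, the efficiency is at least $1/(1+g)$ whenever the allocations of Lemma 8 can be made stable for every $\epsilon$.

### D. Proofs of the positive results

For Theorems 2 and 3(a), it suffices to make stable every feasible allocation whose tones are all support-optimal. This covers OSB points and the allocations of Lemma 8 with $g=0$. We fix a tone and drop its index.

*Theorem 2, $N\le3$.* For a unit vector $x\ge0$ with at most three coordinates, $\sum_{n<m}x_nx_m\le1$. By Lemma 1(a),

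$$x^TBx=\sum_{n<m}S^{n,m}x_nx_m<1 .$$

Lemma 6(b) now applies. So does Lemma 6(a) with $\eta=1$, because $|v^*Bv|\le|v|^TB|v|$. ∎

*Theorem 3(a).* Put $Z=B-B^T$. Since $B\ge0$, Lemma 1(a) gives $|Z^{n,m}|\le S^{n,m}<1$ for $n\ne m$. It follows that

$$0\prec S\prec NI,\qquad\|Z\|\le\tau_N. \tag{5}$$

The upper bound on $S$ holds because its row sums are below $N$.

The bound on $Z$ is Pick's inequality [13], whose short proof we recall. Pad $Z$ with zeros to order $N$. For every complex $v$,

$$|v^*Zv|\le2\sum_{j<l}|\operatorname{Im}(\bar v_jv_l)| .$$

The right side is unchanged by permuting coordinates or changing their signs. We may thus assume that the arguments of the $v_j$ are nondecreasing in $[0,\pi)$, and then the right side equals $|v^*Z^0v|$. By (4), the eigenvalues of $Z^0$ have modulus at most $\tau_N$. Both $Z$ and $Z^0$ are normal, so $\|Z\|\le\tau_N$.

Now write

$$G=I-\frac\eta2(I+S+Z). \tag{6}$$

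For a complex unit vector $v$, put $v^*Sv=x$ and $v^*Zv=iy$. By (5), $0<x<N$ and $|y|\le\tau_N$. Also,

$$|v^*Gv|^2=1-\eta(1+x)+\frac{\eta^2}4\big((1+x)^2+y^2\big). \tag{7}$$

For $N\ge4$ we have $1+\tau_N^2\ge4N^2/\pi^2\ge N+2$, so $1+x<\tau_N^2$. Therefore

$$(1+x)^2+y^2=(1+x)+x(1+x)+y^2<(1+x)(1+\tau_N^2)=\frac{4(1+x)}{\eta_N}.$$

For $\eta\le\eta_N$, the expression (7) is thus below one, and Lemma 6(a) applies. ∎

*Theorem 4.* Put $H=I+S$. By (6),

$$G^TG=I-\eta H+\frac{\eta^2}4(H+Z)^T(H+Z).$$

So $\|G\|<1$ if $\|(H+Z)H^{-1/2}\|^2<4/\eta$. Using $Z^T=-Z$, $H\succ I$ and (5), we find

$$\|(H+Z)H^{-1/2}\|^2=\|H+ZH^{-1}Z^T\|<1+N+\tau_N^2\le\frac4\eta .$$

Lemma 6(c) completes the proof. ∎

*Theorem 5(a).* Suppose a support-optimal tone has all active SINRs at least $g$, where $g>1/r$. By (3), $(1+g)\|B\xi\|\le\|\xi+B\xi\|$. With $\beta=g(2+g)$, this reads

$$\beta\|B\xi\|^2-2\xi^TB\xi\le\|\xi\|^2 .$$

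Completing the square gives $\|B-I/\beta\|\le(1+g)/\beta$. Hence

$$\|G\|\le\Big|1-\eta-\frac\eta\beta\Big|+\frac{\eta(1+g)}\beta=\max\Big\{1-\eta+\frac\eta{2+g},\ \eta\Big(1+\frac1g\Big)-1\Big\}<1, \tag{8}$$

because $1+1/g<1+r=2/\eta$. By Lemmas 6(a) and 8, $\theta_N(\eta)\ge1/(1+g)$. Letting $g\downarrow1/r$ gives $\theta_N(\eta)\ge r/(1+r)=1-\eta/2$. ∎

### E. Proofs of the negative results

*Theorem 2 for $N\ge4$, and Theorem 3(b).* Use unit noise and unit weights, and choose the tones as follows.

- For Theorem 2, take 24 tones, one for each relabeling of the four users in Section VI-A. Add $N-4$ users who neither cause nor receive crosstalk.
- For Theorem 3(b), take one tone with the matrix of Section VI-B. If $N$ is a power of two, use the matrix of odd order $N-1$ and add one such isolated user.

In each case all tones have the same positive definite matrix $I+A_k+A_k^T$, so Lemma 1(b) applies to all of them with the same $\mu$. Let $s_k^*$ maximize $F_k$, and set $P=\sum_ks_k^*$. Then $s^*$ is an OSB point, and $U_M^*=MU(s^*)$ by weak duality.

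The vectors with a zero coordinate form a closed set that contains no maximizer of $F_k$, and $F_k\to-\infty$ at infinity. Hence there is $\Delta>0$ such that $F_k\le F_k(s_k^*)-\Delta$ on this set, for every $k$.

Let $s$ be a stable fixed point of the $M$-fold channel, for any reference line. By Section VI, there is a tone whose linear map in Lemma 7 has spectral radius above one when all users are active. In the sequential case, this is the tone whose labeling matches the update order. By Lemma 7, all users can be active on at most one copy of that tone. Summing the Lagrangians over all copies of all tones, and using feasibility, we obtain

$$U(s)\le M\sum_kF_k(s_k^*)-(M-1)\Delta+M\mu^TP=U_M^*-(M-1)\Delta .$$

The efficiency is therefore at most $1-\Delta/U(s^*)<1$. ∎

*Theorem 5(b).* Take one tone with $A=\alpha(J-I)$ and $\alpha=C/(N-1)$. Use unit noise, unit weights and $P^n=N$. If every user transmits with PSD $N$ on every copy, we get

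$$\frac{\alpha U_M^*}M\ge\alpha N\ln\Big(1+\frac N{1+CN}\Big)=h(C)+o(1), \tag{9}$$

as $N\to\infty$, uniformly in $M$.

Now consider a copy with $\ell\ge1$ active users, PSDs $s^n$ and total PSD $X$. Its sum rate is

$$\sum_{n\text{ active}}\ln\Big(1+\frac{(1-\alpha)s^n}{1+\alpha X}\Big)-\sum_{n\text{ active}}\ln\Big(1-\frac{\alpha s^n}{1+\alpha X}\Big).$$

By concavity, the first sum is at most $\ell\ln(1+1/(\alpha\ell))=h(\alpha\ell)/\alpha$. Since $\prod_n(1-u_n)\ge1-\sum_nu_n$ for $u_n\in[0,1]$, the remaining part is at most $\ln(1+\alpha X)$. The rate of the copy is thus at most

$$\frac{h(\alpha\ell)}\alpha+\ln(1+\alpha X), \tag{10}$$

and this also holds for $\ell=0$.

The active crosstalk matrix of this copy has the eigenvalue $\alpha(\ell-1)$. If $\alpha(\ell-1)>r$, then $1-\eta-\eta\alpha(\ell-1)<-1$. By Lemma 7, at a stable fixed point each such active set occurs on at most one copy. So all but at most $2^N$ copies satisfy $\alpha\ell\le r+\alpha$.

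The average of $X$ over the copies is at most $N^2$. Averaging (10), and using $h\le1$ and Jensen's inequality, gives

$$\frac{\alpha U_M^{\rm st}}M\le h(r+\alpha)+\frac{2^N}M+\alpha\ln(1+\alpha N^2).$$

Let $M\to\infty$ and then $N\to\infty$. The right side tends to $h(r)$, and comparison with (9) proves (b).

Letting $C\to\infty$ gives $\inf_N\theta_N(\eta)\le h(r)$. Finally, with $u=\eta/2$,

$$h(r)=-\frac{1-u}u\ln(1-u)=1-\sum_{j\ge1}\frac{u^j}{j(j+1)}\le1-\frac\eta4 .\qquad∎$$
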